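# Data Reduction for Norm-based measures of Discrimination between Quantum States

Claude

*Autonomous unpublished manuscript*

Abstract — **Two probability distributions keep nearly all of their Jensen-Shannon divergence under a suitable statistic with a bounded number of values. We ask whether two quantum states can likewise be stored in a quantum system of small dimension $k$, when any amount of classical data may be kept as well. Discrimination is measured by the sandwiched version of Topsøe's variation breadth $\mathrm{VB}_{\beta|1}$ [20]. For $\beta=\frac12,1,\infty$ this gives the Bures, Jensen-Shannon and trace measures. At the two end points a measurement is known to lose nothing.**

**For each $\frac12<\beta<\infty$ and all large $n$, we find two states in dimension $n$ which lose a fixed amount of discrimination under every reduction to dimension $n/2$. For $\beta=1$ and $k\ge2$, the fraction of a divergence $J$ that can be kept in the worst case is of exact order $\min\{1,k/\log\log(16/J)\}$. For $1<\beta<\infty$, no dimension depending only on the value of the discrimination secures a fixed fraction of it.**

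**Finally, on a von Neumann algebra with separable predual, finite-dimensional reductions recover the Jensen-Shannon divergence, or the relative entropy, of all pairs of normal states if and only if the algebra is injective. The "if" part is known.**

## I. Variation breadth of two states

Let $A\ge0$ and $S>0$ be $n\times n$ matrices. For $\frac12\le\beta<\infty$ put $\theta=1-1/\beta$ and
$$D_\beta(A\|S)=\frac{\operatorname{Tr}(S^{-\theta/2}AS^{-\theta/2})^\beta-\beta\operatorname{Tr}A}{\beta-1}+\operatorname{Tr}S .$$
At $\beta=1$ we take the limit, $\operatorname{Tr}A(\log A-\log S)-\operatorname{Tr}A+\operatorname{Tr}S$. The first trace is that of the sandwiched Rényi divergence [14, 21]. The function $D_\beta$ is jointly convex and does not increase under channels [7]. We define the *variation breadth*
$$\mathrm{VB}_\beta(A,B)=\inf_{S>0}\tfrac12\big(D_\beta(A\|S)+D_\beta(B\|S)\big).$$
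For diagonal matrices this is the sum over the entries of $(\|(a,b)\|_\beta-\|(a,b)\|_1)/\theta$, with norms taken for the uniform distribution on two points. That is the measure $\mathrm{VB}_{\beta|1}$ of [20].

For states $\rho,\sigma$ with fidelity $F=\|\sqrt\rho\sqrt\sigma\|_1$, three cases stand out, the last one serving as a definition:
$$\begin{aligned}
\mathrm{VB}_{1/2}(\rho,\sigma)&=\tfrac12(1-F),\\
\mathrm{VB}_1(\rho,\sigma)&=\mathrm{JSD}(\rho,\sigma)=\tfrac12D_1\big(\rho\|\tfrac{\rho+\sigma}2\big)+\tfrac12D_1\big(\sigma\|\tfrac{\rho+\sigma}2\big),\\
\mathrm{VB}_\infty(\rho,\sigma)&=\tfrac12\|\rho-\sigma\|_1 .
\end{aligned}$$
Here JSD is the Holevo information of a fair bit encoded as $\rho$ or $\sigma$.

A *$k$-reduction* is a channel
$$\Lambda(A)=\bigoplus_rV_rAV_r^*,\qquad V_r:\mathbb C^n\to\mathbb C^k,\qquad\sum_rV_r^*V_r=1 .$$
The index $r$ is a classical record and may run through any finite set. The 1-reductions are measurements. By the Kraus representation, every channel whose output consists of classical data and a $k$-dimensional quantum system is a $k$-reduction followed by another channel. We study
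$$\mathrm{VB}^{(k)}_\beta(\rho,\sigma)=\sup\{\mathrm{VB}_\beta(\Lambda\rho,\Lambda\sigma):\Lambda\text{ a }k\text{-reduction}\},$$
written $\mathrm{JSD}^{(k)}$ when $\beta=1$.

For distributions, a $k$-valued statistic need lose only $O(k^{-2})$ of the Jensen-Shannon divergence $J$ [11], and of order $\log(1/J)$ values are needed in the worst case to keep a fixed fraction [2]. For states, reductions with no loss at all are described by Petz [16] and by Koashi and Imoto [12]. Those results give no lower bound on the loss that is uniform in the dimension. The obstructions of Harrow, Montanaro and Short [9] concern whole unitary orbits of pairs, and those of [3] concern prescribed measurements on all states. Here the reduction may be tailored to a single known pair.

Measuring $\rho-\sigma$ preserves $\mathrm{VB}_\infty$, and the measurement of Fuchs and Caves [8] preserves $\mathrm{VB}_{1/2}$. The latter also handles orders below one, up to a factor.

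**Lemma 1.** *For $\frac12\le\beta<1$ and all pairs of states, $\mathrm{VB}^{(1)}_\beta\ge|\theta|\,\mathrm{VB}_\beta$.*

*Proof.* Optimizing over $\operatorname{Tr}S$ gives $|\theta|\mathrm{VB}_\beta=1-N_\beta$. Here $N_\beta$ is the supremum over states $\tau$ of the $\beta$-mean of the Schatten quasi-norms $\|\tau^{-\theta/2}\rho\tau^{-\theta/2}\|_\beta$ and $\|\tau^{-\theta/2}\sigma\tau^{-\theta/2}\|_\beta$. Hölder's inequality gives $N_\beta\ge N_{1/2}$, so $|\theta|\mathrm{VB}_\beta\le\mathrm{VB}_{1/2}$. Apply the measurement of [8] and use that classical variation breadth increases with $\beta$ [20]. ∎

From now on $\frac12<\beta<\infty$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\beta$ and may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Singular matrices are restricted to their supports.

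## II. Discrimination between neighbouring states

Let $M>0$ have eigenvalues $s_i$, and write matrices in its eigenbasis. For $t>0$ put
$$q_t(X;M)=\sum_{i,j}\frac{|X_{ij}|^2}{s_i+ts_j}=\max_Y\big(2\operatorname{Re}\operatorname{Tr}Y^*X-\operatorname{Tr}Y^*MY-t\operatorname{Tr}YMY^*\big).\tag1$$
The maximizer solves $MY+tYM=X$. The Riemannian metric belonging to $D_\beta$ (cf. [18]) is
$$g_M(X)=\sum_{i,j}\kappa(s_i,s_j)|X_{ij}|^2,\qquad\kappa(x,y)=\frac{1-\theta}\theta\,\frac{y^{-\theta}-x^{-\theta}}{x^{1-\theta}-y^{1-\theta}},$$
with limits taken when $x=y$ or $\theta=0$.

As in [13], we decompose $g$ into the forms $q_t$. The function $\kappa(x,1)$ is holomorphic off $(-\infty,0]$, vanishes at infinity and is $o(1/|x|)$ at zero. Cauchy's formula on a keyhole contour gives $\kappa(x,y)=\int_0^\infty\mu(t)(x+ty)^{-1}dt$, where $\mu(t)=-\pi^{-1}\operatorname{Im}\kappa(-t+i0,1)$. Thus
$$g_M(X)=\int_0^\infty q_t(X;M)\mu(t)\,dt,\qquad\mu(t)=\frac{\sin\pi\theta}{\pi\theta}\,\frac{(1-\theta)(1+t)\,t^{-\theta}}{1+2t^{1-\theta}\cos\pi\theta+t^{2-2\theta}}.\tag2$$
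We have $\mu(t)\asymp t^{-\theta}$ for $t\le1$ and $\mu(t)\asymp t^{\theta-1}$ for $t\ge1$. By (1) and (2), $g_M$ is decreasing in $M$ and homogeneous of degree $-1$ in $M$.

The next identity is a form of Petz's resolvent argument [16], cf. [4].

**Lemma 2.** *Let $Y$ and $\bigoplus y_r$ be the maximizers for $q_t(X;M)$ and $q_t(\Lambda X;\Lambda M)$. Then*
$$q_t(X;M)-q_t(\Lambda X;\Lambda M)=\sum_r\Big(\|M^{1/2}(V_r^*y_r-YV_r^*)\|_2^2+t\|(y_rV_r-V_rY)M^{1/2}\|_2^2\Big).$$

*Proof.* Expand the squares. The terms quadratic in $Y$ add up to $q_t(X;M)$, and those quadratic in the $y_r$ add up to $q_t(\Lambda X;\Lambda M)$. The cross terms give
$$-2\operatorname{Re}\sum_r\operatorname{Tr}y_r^*V_r(MY+tYM)V_r^*=-2q_t(\Lambda X;\Lambda M).\qquad∎$$

**Lemma 3.** *If $-\delta M\le W\le\delta M$ and $\delta\le\frac12$, then $g_M(W)\le C\delta^2\operatorname{Tr}M$ and*
$$\big|D_\beta(M+W\|M)-\tfrac\beta2g_M(W)\big|\le C\delta^3\operatorname{Tr}M .$$

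*Proof.* Write $W=\delta M^{1/2}TM^{1/2}$ with $\|T\|\le1$. First let $\beta\ne1$. For $|z|<1$ the matrix $a(z)=M^{1/(2\beta)}(1+zT)M^{1/(2\beta)}$ has positive real part. Hence $\operatorname{Tr}a(z)^\beta$ is holomorphic, and by the inequalities of Weyl and Hölder its modulus is at most $2^\beta\operatorname{Tr}M$. The divided difference formula for second derivatives shows that the Taylor series of $D_\beta(M+zW/\delta\|M)$ begins with $\frac\beta2z^2g_M(W/\delta)$. Cauchy's estimates give both claims.

For $\beta=1$ we have $\kappa(x,y)\le(xy)^{-1/2}$, so $g_M(W)\le\delta^2\operatorname{Tr}MT^2$. Taylor's formula reads
$$D_1(M+W\|M)=\int_0^1(1-t)\,g_{M+tW}(W)\,dt ,\tag3$$
and $g_{M+tW}$ lies between $g_M/(1+\delta)$ and $g_M/(1-\delta)$. ∎

We can now turn examples for $g$ into pairs of states, with errors that do not depend on the dimension.

**Lemma 4.** *Let $L\ge2$. Let $M$ be a state with at most $L$ distinct eigenvalues and $\|M\|\|M^{-1}\|\le L$. Let $U=U^*$ satisfy $\|U\|\le L\|M\|$, and suppose that some unitary commutes with $M$ and anticommutes with $U$. Then for $0\le\varepsilon\le L^{-C}$ there are states $\rho,\sigma$ such that*
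$$\mathrm{VB}_\beta(\rho,\sigma)=\tfrac\beta2\varepsilon^2g_M(U)+O(L^C\varepsilon^3),\qquad\mathrm{VB}_\beta(\Lambda\rho,\Lambda\sigma)\le\tfrac\beta2\varepsilon^2g_{\Lambda M}(\Lambda U)+O(L^C\varepsilon^3)$$
*for every reduction $\Lambda$. The number $\mathrm{VB}_\beta(\rho,\sigma)$ depends continuously on $\varepsilon$.*

*Proof.* Put
$$H_{ij}=U_{ij}(s_is_j)^{-\theta/2}\frac{s_i-s_j}{s_i^{1-\theta}-s_j^{1-\theta}},\qquad A(z)=M^{\theta/2}(M+zH)^{1-\theta}M^{\theta/2}.$$
The matrix $H$ arises from $U$ by rescaling at most $L^2$ blocks, so $\|H\|\le L^C\|M\|$. By the holomorphic functional calculus, $A(z)$ is holomorphic with norm at most $L^C\|M\|$ in a disc of radius $L^{-C}$. Also $A(0)=M$ and $A'(0)=U$. Therefore
$$A(\pm\varepsilon)=M\pm\varepsilon U+E_\pm,\qquad-L^C\varepsilon^2M\le E_\pm\le L^C\varepsilon^2M,\qquad-L^2M\le U\le L^2M .$$
These order relations are preserved by $\Lambda$.

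The infimum defining $\mathrm{VB}_\beta(A(\varepsilon),A(-\varepsilon))$ is attained at $S=M$. This is clear for $\beta=1$. Otherwise, the gradient of $\operatorname{Tr}(Z^{1/2}AZ^{1/2})^\beta$ with respect to $Z$ is $\beta Z^{-1/2}(Z^{1/2}AZ^{1/2})^\beta Z^{-1/2}$. At $Z=M^{-\theta}$ and $A=A(\pm\varepsilon)$ it equals $\beta M^{\theta/2}(M\pm\varepsilon H)M^{\theta/2}$. The average of these, $\beta M^{1+\theta}$, commutes with $M$. So the average gradient with respect to $S=Z^{-1/\theta}$ is the scalar $-\beta\theta=1-\beta$. Hence $M$ is a stationary point of the convex function being minimized.

Use $S=M$ before the reduction and $S=\Lambda M$ after it. Lemma 3 and the Cauchy-Schwarz inequality give both estimates for the pair $A(\pm\varepsilon)$, and continuity is evident. The given unitary interchanges the two matrices, so they have a common trace $1+O(L^C\varepsilon^2)$. Divide by it. ∎

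## III. The cost of halving the dimension

**Theorem 1.** *Let $\frac12<\beta<\infty$. There is $c>0$ such that, for every sufficiently large $n$, some states $\rho,\sigma$ on $\mathbb C^n$ satisfy*
$$\mathrm{VB}^{(k)}_\beta(\rho,\sigma)\le\mathrm{VB}_\beta(\rho,\sigma)-c\qquad\text{for all }k\le n/2 .$$

Thus a single bit can be encoded in arbitrarily many qubits in such a way that saving even one qubit costs a fixed amount of Holevo information. Within the range $\frac12\le\beta\le\infty$, only the end points escape this phenomenon.

The proof sets a spectral gap against almost central operators of small rank, an idea that goes back to Connes [5].

*Proof.* By Hastings [10], for every large $d$ there are $d\times d$ unitaries $u,v$ such that
$$\|[Z,u]\|_2^2+\|[Z,v]\|_2^2\ge c\,\|Z-d^{-1}(\operatorname{Tr}Z)1\|_2^2\quad\text{for all }Z.\tag4$$
Let $n=5d$ and $p=(1,2,3,5,7)$, and put $M=\operatorname{diag}(p)\otimes1/(18d)$. Let $e_{ij}$ be the matrix units of order five. Define
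$$E_{ij}=e_{ij}\otimes1\quad(ij=13,14,15,23),\qquad E_{24}=e_{24}\otimes u,\qquad E_{25}=e_{25}\otimes v,$$
and $E_{ji}=E_{ij}^*$. Let $U=d^{-1}\sum E_{ij}$, summed over these twelve operators. The unitary $\operatorname{diag}(1,1,-1,-1,-1)\otimes1$ shows that Lemma 4 applies, with an absolute constant $L$.

We claim that every $n\times n$ matrix $Z$ satisfies
$$\eta^2:=\sum\|[Z,E_{ij}]\|_2^2\ge c\,\|Z-n^{-1}(\operatorname{Tr}Z)1\|_2^2 .\tag5$$
Each of $e_{ab}\otimes1$, $1\otimes u$ and $1\otimes v$ is a sum of boundedly many words of bounded length in the $E_{ij}$. Their commutators with $Z$ therefore have Hilbert-Schmidt norm $O(\eta)$. It follows that $Z$ is within $O(\eta)$ of $\frac15\sum_{a,b}(e_{ab}\otimes1)Z(e_{ba}\otimes1)$, which has the form $1\otimes Z_0$. By (4), $Z_0$ is within $O(\eta)$ of a scalar. This proves (5).

The maximizer for $q_t(U;M)$ is $Y_t=18\sum E_{ij}/(p_i+tp_j)$. The twelve coefficient functions have distinct poles, so their Gram matrix in $L^2[1,2]$ is positive definite. Together with (5), this gives
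$$\int_1^2\|[Z,Y_t]\|_2^2\,dt\ge c\,(1-k/n)\|Z\|_2^2\tag6$$
whenever $Z$ has rank at most $k$, because then $|\operatorname{Tr}Z|^2\le k\|Z\|_2^2$.

For any $V,Y,y$ we also have, as in [1],
$$\|[\,|V|,Y]\|_2^2\le\|V^*y-YV^*\|_2^2+\|yV-VY\|_2^2 .\tag7$$
Indeed, a Hermitian matrix $\tilde V$ satisfies $\|[\,|\tilde V|,\tilde Y]\|_2\le\|[\tilde V,\tilde Y]\|_2$, as one sees in its eigenbasis. Take $\tilde V=\begin{pmatrix}0&V^*\\V&0\end{pmatrix}$ and $\tilde Y=Y\oplus y$.

Now let $\Lambda$ be a $k$-reduction with $k\le n$. By Lemma 2 the loss in $q_t$ is non-negative for every $t$, so in (2) we may keep only $1\le t\le2$. Since $M\ge c/n$, Lemma 2, (7) and (6) give
$$g_M(U)-g_{\Lambda M}(\Lambda U)\ge\frac cn\sum_r\int_1^2\|[\,|V_r|,Y_t]\|_2^2\,dt\ge\frac cn\Big(1-\frac kn\Big)\sum_r\|V_r\|_2^2=c\Big(1-\frac kn\Big).$$
Lemma 4, with a small $\varepsilon$ independent of $d$, proves the assertion for $n=5d$ and all $k\le3d$. For other $n$, use a subspace of dimension $5\lfloor n/5\rfloor$. ∎

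## IV. Jensen-Shannon discrimination

We next ask only for a fraction of the discrimination. In contrast with Lemma 1, measurements do not secure a fixed fraction at $\beta=1$. Two pure states at a small angle $\phi$ have $J=\mathrm{JSD}\asymp\phi^2\log(1/\phi)$, and a measurement keeps $O(\phi^2)$. One qubit of memory replaces this factor $\log(1/J)$ by $\log\log(1/J)$ for all pairs.

**Theorem 2.** *For $k\ge2$ and $0<J\le\log2$,*
$$\inf_{\mathrm{JSD}(\rho,\sigma)=J}\frac{\mathrm{JSD}^{(k)}(\rho,\sigma)}J\asymp\min\Big\{1,\frac k{\log\log(16/J)}\Big\}.$$
*The infimum runs over pairs of states in all finite dimensions, and the constants are absolute.*

In this section $\beta=1$, so $\mu(t)=1/(1+t)$. If $-M\le U\le M$, then $(1-t)M\le M\pm tU\le2M$ for $0\le t\le1$, and (3) gives
$$\tfrac14g_M(U)\le\mathrm{VB}_1(M+U,M-U)\le g_M(U).\tag8$$
It is therefore enough to work with $g$. The following construction spends one dimension on each value of $t$ that is to be preserved.

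**Lemma 5.** *Let $M>0$ and $U\neq0$. Let $t_m,\omega_m>0$ for $m$ in a set of $p$ positive integers, with $\sum1/\omega_m\le1$. Some $(p+1)$-reduction satisfies, for each $m$,*
$$q_{t_m/\omega_m^2}(\Lambda U;\Lambda M)\ge\tfrac12q_{t_m}(U;M).$$

*Proof.* Let $Y_m$ be the maximizer for $q_{t_m}(U;M)$, and put
$$\nu_m=\operatorname{Tr}Y_mMY_m^*,\qquad R=\sum_m\frac{Y_m^*Y_m}{\omega_m\nu_m}.$$
Then $\operatorname{Tr}MR\le1$. Write $R=\sum_r\lambda_re_re_r^*$ with $\lambda_r>0$ and orthonormal $e_r$. Define
$$f_{mr}=\frac{Y_me_r}{\omega_m\sqrt{\nu_m\lambda_r}},\qquad V_r=\frac1{\sqrt2}\Big(|0\rangle e_r^*+\sum_m|m\rangle f_{mr}^*\Big).$$
Since $Y_m^*Y_m\le\omega_m\nu_mR$, we have $\sum_rf_{mr}f_{mr}^*=Y_mR^{-1}Y_m^*/(\omega_m^2\nu_m)\le1/\omega_m$. Thus $\sum V_r^*V_r\le1$. Complete the family by operators of rank one.

Fix $m$. Take $y_r=\omega_m\sqrt{\nu_m\lambda_r}\,|m\rangle\langle0|$, and take $y_r=0$ on the added outcomes. Then
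$$\sum_rV_r^*y_rV_r=\tfrac12Y_m,\qquad\sum_rV_r^*y_ry_r^*V_r=\tfrac12Y_mY_m^*,\qquad\sum_rV_r^*y_r^*y_rV_r=\tfrac12\omega_m^2\nu_mR .$$
Inserting $\bigoplus y_r$ in (1) at $t=t_m/\omega_m^2$ gives at least $\frac12(2\operatorname{Re}\operatorname{Tr}Y_m^*U-\operatorname{Tr}Y_m^*MY_m-t_m\nu_m)$. This equals $\frac12q_{t_m}(U;M)$. ∎

*Proof of Theorem 2: lower bound.* Put $M=(\rho+\sigma)/2$, $U=(\rho-\sigma)/2$ and $h(x)=q_{e^x}(U;M)$. As $U$ is Hermitian, $q_{1/t}=tq_t$. Hence $g_M(U)=2\int_1^\infty q_t\,dt/(1+t)$, and
$$\int_0^\infty h\le g_M(U)\le2\int_0^\infty h .\tag9$$
The function $h$ decreases, while $e^xh(x)$ increases. Writing $U=M^{1/2}TM^{1/2}$ with $\|T\|\le1$, we also see that $h(x)\le e^{-x}\operatorname{Tr}MT^2\le e^{-x}$.

Put $x_m=2^{m+1}$, and let $L\ge1$ be minimal with $e^{-x_{L+1}}\le J/4$. Then $L\le C\log\log(16/J)$. By (8) and (9),
$$\frac J2\le\int_0^\infty h\le4e^4h(x_1)+\sum_{m=1}^Lx_mh(x_m)+\frac J4 .$$
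So $\sum_{m\le L}x_mh(x_m)\ge cJ$. Select the $p=\min\{k-1,L\}$ largest terms, and apply Lemma 5 with $t_m=e^{x_m}$ and $\omega_m=2^m$.

Let $\tilde h$ be the analogue of $h$ after the reduction. Since $\log\omega_m^2\le x_m/2$, we have $\tilde h\ge h(x_m)/2$ on $[x_m/4,x_m/2]$ for each selected $m$. These intervals do not overlap, so $\int_0^\infty\tilde h\ge cpJ/L$. Now apply (9) and (8) to the reduced pair.

*Upper bound.* In $\mathbb C^{L+1}$, with basis $e_0,\dots,e_L$, let
$$M=\operatorname{diag}(1,s_1,\dots,s_L),\qquad w=\sum_{m=1}^L2^{-m/2}e_m,\qquad U=M^{1/2}(we_0^*+e_0w^*)M^{1/2},$$
where $s_m=\exp(2^m)$ for all $m\ge1$. Then $-M\le U\le M$ and $g_M(U)=2\sum_{m\le L}s_m/(s_m-1)\ge2L$. We show that $g_{\Lambda M}(\Lambda U)\le Ck$ for every $k$-reduction.

Put $p_r=\|V_re_0\|^2$ and $G_r=M^{1/2}V_r^*V_rM^{1/2}$, so that $\sum p_r=1$ and $\sum G_r=M$. Outcomes with $p_r=0$ contribute nothing. For the others put $\xi=V_re_0$, $\eta=V_rM^{1/2}w$ and $N=V_rMV_r^*$. Since $\kappa(x,y)=\int_0^\infty(x+\tau)^{-1}(y+\tau)^{-1}d\tau$ and $N\ge\xi\xi^*$,
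$$\begin{aligned}
g_N(\eta\xi^*+\xi\eta^*)&\le4\int_0^\infty\langle\xi,(N+\tau)^{-1}\xi\rangle\langle\eta,(N+\tau)^{-1}\eta\rangle\,d\tau\\
&\le4p_r\int_0^\infty\langle w,G_r(G_r+p_rx)^{-1}w\rangle\frac{dx}{1+x}.
\end{aligned}$$
After summation over $r$, the range $x\le s_1$ contributes $O(1)$.

For $s_m\le x\le s_{m+1}$, split $w=w_{<m}+w_{\ge m}$ by coordinates. Let $\Pi_r$ be the range projection of $G_r$, which has rank at most $k$. The last inner product is at most
$$\frac{2\langle w_{<m},G_rw_{<m}\rangle}{p_rx}+2\|\Pi_rw_{\ge m}\|^2 .$$
The first terms contribute at most $C\sum_{m\ge2}s_{m-1}/s_m=O(1)$ in all. The second terms contribute at most $C\sum_rp_r\operatorname{Tr}\Pi_rB$, where $B=\sum_m2^mw_{\ge m}w_{\ge m}^*$. As $0\le B_{ab}\le2\cdot2^{-|a-b|/2}$, we have $\|B\|\le C$. The bound $Ck$ follows.

By (8), the states $(M\pm\varepsilon U)/\operatorname{Tr}M$, with $0<\varepsilon\le1$, satisfy $\mathrm{JSD}^{(k)}\le C(k/L)\,\mathrm{JSD}$. At $\varepsilon=1$ their divergence is at least $\exp(-2^{L+1})$. Given $J\le e^{-4}$, take the largest $L$ with $\exp(-2^{L+1})\ge J$, and choose $\varepsilon$ so that $\mathrm{JSD}=J$. For $J>e^{-4}$ the trivial bound $\mathrm{JSD}^{(k)}\le J$ suffices. ∎

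## V. Orders above one

For $\beta<1$ a measurement keeps a fixed fraction of the discrimination. For $\beta=1$ a dimension depending only on $J$ does so. For finite $\beta>1$ this too fails.

**Theorem 3.** *Let $1<\beta<\infty$ and $\gamma=\min\{1/\beta,1-1/\beta\}$. For all sufficiently small $\delta>0$ and all $n\ge n_0(\beta,\delta)$, there are states on $\mathbb C^n$ with $\mathrm{VB}_\beta(\rho,\sigma)=\delta$ and*
$$\mathrm{VB}^{(k)}_\beta(\rho,\sigma)\le\frac{C\delta}{(\log1/\delta)^\gamma}\qquad\text{for all }k\le\frac n{(\log1/\delta)^2}.$$

We do not know whether the exponent $\gamma$ is best possible. The example uses a matrix analogue of a graph of large degree whose small subgraphs are all sparse. A standard net argument provides it.

**Lemma 6.** *For every $K$ and all $d\ge d_0(K)$ there are $d\times d$ matrices $G_{ij}$, $1\le i,j\le K$, with $\|G_{ij}\|\le3$ and $\|G_{ij}\|_2^2\ge d/2$, such that*
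$$\sum_{i,j}\|P_iG_{ij}Q_j\|_2^2\le100\,\ell$$
*whenever $P_1,\dots,P_K,Q_1,\dots,Q_K$ are projections whose ranks add up to $\ell\le d$.*

*Proof.* Take independent real Gaussian entries of variance $1/d$. The two norm bounds hold with probability tending to one.

Fix the ranks, in one of at most $(2K)^\ell$ ways. Consider tuples $a=(a_i)$ and $b=(b_j)$ of contractions into $\mathbb C^d$ from spaces of these dimensions, normed by the largest operator norm. Put $\Psi(a,b)=(\sum_{i,j}\|a_i^*G_{ij}b_j\|_2^2)^{1/2}$. This is the norm of a real bilinear map. Its supremum is therefore at most twice its maximum on a product of $\frac14$-nets, which can be chosen with at most $9^{2d\ell}$ points.

For fixed $a,b$ we have $\mathbb E\Psi^2\le\ell^2/d\le\ell$, and $\Psi$ is a $d^{-1/2}$-Lipschitz function of standard Gaussians. Hence $\mathbb P(\Psi>5\sqrt\ell)\le e^{-8d\ell}$. The sum $\sum_{\ell\ge1}(2K)^\ell9^{2d\ell}e^{-8d\ell}$ tends to zero as $d\to\infty$. ∎

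*Proof of Theorem 3.* Here $0<\theta<1$. For $1\le i,j\le K$ put $a_i=2^i$, $b_j=2^{-j}$ and $f_{ij}=(a_i^{1-\theta}b_j^\theta)^{1/2}$. On $2K$ copies of $\mathbb C^d$ let
$$M=\operatorname{diag}(a_1,\dots,a_K,b_1,\dots,b_K)\otimes1 .$$
Let $X$ have the block $f_{ij}G_{ij}$ in the row of $a_i$ and the column of $b_j$, and zeros elsewhere. Put $U=X+X^*$. Since $\kappa(x,y)\asymp x^{\theta-1}y^{-\theta}$ for $x\ge y$,
$$g_M(U)\asymp K^2d .\tag{10}$$

Let $\Lambda$ be a $k$-reduction with $2Kk\le d$, and abbreviate $q_t'(Z)=q_t(\Lambda Z;\Lambda M)$. Lemma 2 gives $q_t'(X)\le\sum_{i,j}f_{ij}^2\|G_{ij}\|_2^2/a_i\le Cd$, which we use for $t\le1$. By (2), and since $q_t'$ decreases in $t$,
$$g_{\Lambda M}(\Lambda U)\le4g_{\Lambda M}(\Lambda X)\le Cd+C\sum_{l\ge0}2^{\theta l}q'_{2^l}(X).\tag{11}$$
Write $X=\sum_mX_m$, where $X_m$ contains the blocks with $i+j=m$. Each $i$ and each $j$ occurs at most once in $X_m$.

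Fix an outcome $r$. Let $A_i$ and $B_j$ be the restrictions of $V_r$ to the eigenspaces of $a_i$ and $b_j$. By (1), the contribution of $r$ to $q_t'(X_m)$ is at most
$$\sum_{i+j=m}\sup_y\Big(2f_{ij}\operatorname{Re}\operatorname{Tr}y^*A_iG_{ij}B_j^*-a_i\|A_i^*y\|_2^2-tb_j\|yB_j\|_2^2\Big).$$
Let $u$ and $v$ run through orthonormal eigenvectors of $A_i^*A_i$ and $B_j^*B_j$ with positive eigenvalues $w_u$ and $w_v$. Evaluating each supremum in the singular bases of $A_i$ and $B_j$ gives
$$2^{\theta l}q'_{2^l}(X_m)\le\lambda^\theta\Phi_m(\lambda),\qquad\lambda=2^{l-m},\tag{12}$$
where
$$\Phi_m(\lambda)=\sum_r\sum_{i+j=m}\sum_{u,v}|\langle u,G_{ij}v\rangle|^2\frac{w_uw_v}{w_u+\lambda w_v}.$$

We estimate $\Phi=\sum_m\Phi_m$ in two ways. First, the last fraction is at most $\min\{w_v,w_u/\lambda\}$. Since $\|G_{ij}\|\le3$ and $\sum_r\sum_i\|A_i\|_2^2=\sum_r\sum_j\|B_j\|_2^2=Kd$,
$$\Phi(\lambda)\le9K^2d\min\{1,1/\lambda\}.$$

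Second, the fraction is at most $\max\{1,1/\lambda\}\min\{w_u,w_v\}$. Let $P_i(\tau)$ and $Q_j(\tau)$ be the spectral projections of $A_i^*A_i$ and $B_j^*B_j$ for $(\tau,\infty)$. Their ranks add up to at most $2Kk\le d$. By Lemma 6,
$$\sum_{i,j}\sum_{u,v}|\langle u,G_{ij}v\rangle|^2\min\{w_u,w_v\}=\int_0^\infty\sum_{i,j}\|P_i(\tau)G_{ij}Q_j(\tau)\|_2^2\,d\tau\le100\|V_r\|_2^2 .$$
Summing over $r$ gives $\Phi(\lambda)\le200Kd\max\{1,1/\lambda\}$. Altogether,
$$\lambda^\theta\Phi(\lambda)\le CKd\cdot\begin{cases}\lambda^\theta\min\{1,K/\lambda\},&\lambda\ge1,\\ \lambda^\theta\min\{K,1/\lambda\},&\lambda\le1.\end{cases}$$
The two expressions peak at $\lambda=K$ and $\lambda=1/K$, with values $K^\theta$ and $K^{1-\theta}$. Along powers of two they decay geometrically away from the peaks. Group the pairs $(l,m)$ by $p=l-m$. Minkowski's inequality and (12) give
$$\Big(\sum_{l\ge0}2^{\theta l}q'_{2^l}(X)\Big)^{1/2}\le\sum_{p\in\mathbb Z}\big(2^{\theta p}\Phi(2^p)\big)^{1/2}\le C\big(K^{2-\gamma}d\big)^{1/2}.$$
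With (10) and (11), this shows that $g_{\Lambda M}(\Lambda U)\le CK^{-\gamma}g_M(U)$.

Divide $M$ and $U$ by $\operatorname{Tr}M\asymp2^Kd$, so that $g_M(U)\asymp K^22^{-K}$. Lemma 4 applies with $L=2^{CK}$, the unitary being the sign change on the eigenspaces of the $b_j$. For $\varepsilon\le2^{-C'K}$ with $C'$ large, it gives states with $\mathrm{VB}^{(k)}_\beta\le CK^{-\gamma}\mathrm{VB}_\beta$. As $\varepsilon$ varies, their variation breadth takes every value in $(0,e^{-C''K}]$, where $C''\ge3$ does not depend on $d$.

Finally take $K=\lfloor(\log1/\delta)/C''\rfloor$ and $d=\lfloor n/(2K)\rfloor$. The condition $k\le n/(\log1/\delta)^2$ then implies $2Kk\le d$. ∎

## VI. Discrimination for states on von Neumann algebras

By the Gelfand-Yaglom-Perez theorem, the relative entropy of two measures on any measurable space is a supremum over finite partitions. We determine where the non-commutative counterpart holds.

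Let $D$ be Araki's relative entropy of normal states on a von Neumann algebra $\mathcal M$, and define JSD from $D$ as before. A *finite reduction* is a unital completely positive (u.c.p.) map $\alpha$ from a matrix algebra, of any size, into $\mathcal M$. It sends a state $\rho$ to the composition $\rho\alpha$.

**Theorem 4.** *For $\mathcal M$ with separable predual, the following are equivalent.*

*(i) $\mathcal M$ is injective.*

*(ii) $\mathrm{JSD}(\rho,\sigma)=\sup_\alpha\mathrm{JSD}(\rho\alpha,\sigma\alpha)$ for all normal states $\rho,\sigma$.*

*(iii) $D(\rho\|\sigma)=\sup_\alpha D(\rho\alpha\|\sigma\alpha)$ for all normal states $\rho,\sigma$.*

Approximation under (i) is known, see [15]. Our contribution is the converse. It depends on the following published facts.

(a) Injectivity is equivalent to semidiscreteness: the identity is a point-weak* limit of compositions of normal u.c.p. maps through matrix algebras. Type I algebras are injective. Injectivity passes to ranges of conditional expectations, and to the algebra generated by an increasing sequence of injective algebras [5, 19].

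(b) A finite injective algebra with separable predual is generated by one element [5, 17].

(c) Let $\varphi$ be a faithful normal state. A von Neumann subalgebra admits a $\varphi$-preserving conditional expectation exactly when it is invariant under the modular group $\sigma^\varphi$. The expectation then commutes with $\sigma^\varphi$ [19].

(d) Suppose that $\varphi$ and $\varphi\alpha$ are faithful and that $\rho$ is a state with $\frac12\varphi\le\rho\le2\varphi$. There is a normal u.c.p. map $R$, in the direction opposite to $\alpha$, with $\varphi\alpha R=\varphi$ and
$$D(\rho\|\varphi)-D(\rho\alpha\|\varphi\alpha)\ge-2\log F(\rho,\rho\alpha R).$$
This is a case of the recovery theorem of Faulkner and Hollands [6].

*Proof.* Semidiscreteness, with the monotonicity and weak lower semicontinuity of $D$, shows that (i) implies (ii) and (iii). Now assume (ii) or (iii).

*Step 1. For every faithful normal state $\varphi$, each self-adjoint $T\in\mathcal M$ lies in an injective $\sigma^\varphi$-invariant subalgebra.*

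We may assume $\varphi(T)=0$ and $\|T\|\le\frac12$. Let $\Omega$ and $\Delta$ be the cyclic vector and the modular operator of $\varphi$. The inner product $\langle x,y\rangle_\varphi=\langle\Delta^{1/4}x\Omega,\Delta^{1/4}y\Omega\rangle$ is non-negative on positive elements. Hence $\rho_\pm=\langle1\pm T,\cdot\,\rangle_\varphi$ are normal states between $\frac12\varphi$ and $\frac32\varphi$, with mean $\varphi$.

Either hypothesis, together with monotonicity, supplies finite reductions $\alpha_i$ with $D(\rho_+\alpha_i\|\varphi\alpha_i)\to D(\rho_+\|\varphi)$. Restricting to supports, we may take $\varphi\alpha_i$ faithful. By (d) there are maps $R_i$ with $\varphi\alpha_iR_i=\varphi$ and $\rho_+\alpha_iR_i\to\rho_+$ in norm.

Let $\Psi$ be a point-weak* cluster point of the $\alpha_iR_i$. It preserves $\varphi$ and $\rho_+$, and it is normal because $\varphi$ is faithful and normal. By the mean ergodic theorem, its Cesàro means converge to a normal conditional expectation $E$ onto its fixed point algebra $\mathcal N$. This expectation also preserves $\varphi$ and $\rho_+$.

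The identity of $\mathcal N$ is a cluster point of the maps $(E\alpha_i)(R_i|_{\mathcal N})$, so $\mathcal N$ is injective. By (c), $\mathcal N$ is invariant and $E$ is symmetric for $\langle\cdot,\cdot\rangle_\varphi$. Thus $\langle ET,x\rangle_\varphi=\langle T,Ex\rangle_\varphi=\langle T,x\rangle_\varphi$ for all $x$, and $T\in\mathcal N$.

*Step 2. Suppose $\mathcal M\cong M_{m+2}(\mathbb C)\otimes\mathcal P$, and let $\psi$ be a faithful normal state on $\mathcal P$. Any $x_1,\dots,x_m\in\mathcal P$ with compact Arveson spectra for $\sigma^\psi$ lie in an injective $\sigma^\psi$-invariant subalgebra of $\mathcal P$.*

Let the spectra lie in $[-b,b]$, with $b>0$. Take $\varphi=\operatorname{Tr}(s\,\cdot)\otimes\psi$, where $s$ is the diagonal state with $s_j$ proportional to $\exp(3b2^j)$. Put $T=T_0+T_0^*$, where
$$T_0=\sum_{j=2}^{m+2}e_{1j}\otimes1+\sum_{j=1}^me_{2,j+2}\otimes x_j .$$
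The block of $T$ in position $(i,j)$ has its spectrum within $b$ of $3b(2^i-2^j)$. For $i\ne j$ these intervals are pairwise disjoint. Each block therefore equals $\int f(t)\sigma_t^\varphi(T)\,dt$ for some $f\in L^1(\mathbb R)$, and lies in the algebra $\mathcal N$ of Step 1. It follows that $\mathcal N=M_{m+2}(\mathbb C)\otimes\mathcal P_0$, where $\mathcal P_0$ is injective, is invariant and contains every $x_j$.

*Step 3.* Hypotheses (ii) and (iii) pass to central summands. By (a) we may therefore assume that $\mathcal M$ is properly infinite or of type $\mathrm{II}_1$.

In the first case, Step 2 applies with $\mathcal P=\mathcal M$ for every $m$. Fix $\psi$ and a generating sequence $x_1,x_2,\dots$ of elements with compact spectra. By Step 2, (c) and (a), the invariant algebra generated by $x_1,\dots,x_m$ is injective. These algebras increase to $\mathcal M$, so $\mathcal M$ is injective.

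In the second case, write $\mathcal M=M_4(\mathbb C)\otimes\mathcal P$ and let $\psi$ be a trace. Its modular group is trivial, so Step 2 shows that any two elements of $\mathcal P$ generate an injective algebra. By (b) and induction, so does any finite set. Hence $\mathcal P$ is injective, and so is $\mathcal M$. ∎
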